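# A Short Convergence Proof for a Nonmonotone Projected Gradient Method for Multiobjective Problems on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Carrizo, Fazzio and Schuverdt (J Oper Res Soc China 12:410–427, 2024) introduced a multiobjective projected gradient method with a max-type nonmonotone line search. Their main theorem states that, for continuously differentiable objectives on a closed convex subset of $\mathbb{R}^n$, all accumulation points of the iterates are stationary. We give a short, self-contained proof with no additional hypothesis. The usual induction over the indices that attain the maximum in the line search is replaced by one passage to the limit in a block of consecutive iterates. The proof needs no multipliers, no continuity property of the direction subproblem and no uniform continuity.

**Keywords** Multiobjective optimization · Projected gradient methods · Max-type line search · Stationarity

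**Mathematics Subject Classification** 90C29 · 49M37 · 65K05

## 1 Introduction

Let $F=(F_1,\cdots,F_r):\mathbb{R}^n\to\mathbb{R}^r$ be continuously differentiable and let $C\subset\mathbb{R}^n$ be nonempty, closed and convex. This note concerns the multiobjective optimization problem (MOP)

$$\text{Minimize } F(x) \text{ s.t. } x\in C. \tag{1}$$

A feasible point is weakly Pareto optimal when no feasible point strictly improves all the objectives. Stationarity, recalled in Sect. 2, is the corresponding first-order condition.

The projected gradient method of Graña Drummond and Iusem [1] extends the steepest descent method of Fliege and Svaiter [2] to problem (1). Both methods decrease every objective at every iteration. Carrizo, Fazzio and Schuverdt [3] combined the projected gradient direction with the line search of Grippo, Lampariello and Lucidi [4], which Mita, Fukuda and Yamashita [5] had used for unconstrained MOP. In this line search, a trial value is compared with the largest of the last $M+1$ values. Theorem 1 of [3] states that the accumulation points of the resulting method are stationary.

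The difficulty is that this largest value need not decrease strictly at each iteration. The classical remedy [4] is to track the indices where it is attained and to work backwards from them by induction. That argument relies on uniform continuity of the objective; see the discussion in [6].

The closest works that avoid this hypothesis treat other algorithms, for a single objective. Olikier and Waldspurger [7] analyze projected gradient descent on closed sets under continuous differentiability alone. Jia and Wang [8] analyze a proximal gradient method when the objective is bounded below and its smooth part has a locally Lipschitz gradient. Both show that the steps vanish along convergent subsequences. We follow the plan of [7], which sets this fact against a lower bound on the steps near a nonstationary point.

Our contribution is a short way to carry out this plan for the method of [3]. We take the limit of $M+2$ consecutive iterates before doing any analysis of the maximum. In the limit the reference value of the line search is constant, and it suffices to look at the first point that attains it. Apart from elementary calculus, we use only the compactness of closed bounded sets in $\mathbb{R}^n$.

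Section 2 recalls the method and Sect. 3 contains the proof. Section 4 compares it with earlier arguments, and Sect. 5 concludes.

**Notation** Inequalities between vectors, strict or not, are componentwise. The Jacobian of $F$ at $x$ is $JF(x)$. We fix any norm $\|\cdot\|$ on $\mathbb{R}^n$ and write $\|\cdot\|_*$ for its dual, so that $|g^\top v|\leqslant\|g\|_*\|v\|$. For an infinite set $K\subset\mathbb{N}=\{0,1,2,\cdots\}$, the symbol $\lim_{k\in K}$ denotes the limit as $k\to\infty$ in $K$.

## 2 The Nonmonotone Projected Gradient Method

For $x,v\in\mathbb{R}^n$ put

$$\varphi_x(v)=\max_{i=1,\cdots,r}\nabla F_i(x)^\top v.$$

This function is continuous in $(x,v)$ and positively homogeneous in $v$. Moreover, $\varphi_x(v)<0$ is equivalent to $JF(x)v<0$. A point $x\in C$ is *stationary* for (1) if $\varphi_x(z-x)\geqslant0$ for all $z\in C$.

The method of [3] is the following.

**Algorithm 1** Fix $\sigma\in(0,1)$, $M\in\mathbb{N}$, $0<\beta_{\min}<\beta_{\max}<\infty$ and $x^0\in C$. For $k=0,1,2,\cdots$:

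**Step 1** Pick any $\beta_k\in[\beta_{\min},\beta_{\max}]$. Let $v^k$ be a solution, and $\theta_k$ the optimal value, of

$$\min_{v\in C-\{x^k\}}\ \beta_k\varphi_{x^k}(v)+\frac{\|v\|^2}{2}. \tag{2}$$

**Step 2** Stop if $\theta_k=0$.

**Step 3** Define $A^k\in\mathbb{R}^r$ by $A_i^k=\max\{F_i(x^{k-j}):0\leqslant j\leqslant\min\{k,M\}\}$. Let $\alpha_k$ be the largest $\alpha\in\{2^{-q}:q\in\mathbb{N}\}$ satisfying

$$F(x^k+\alpha v^k)\leqslant A^k+\sigma\alpha JF(x^k)v^k. \tag{3}$$

**Step 4** Put $x^{k+1}=x^k+\alpha_kv^k$.

Let us check that the algorithm is well defined. Problem (2) has a solution, because its objective is continuous and coercive and its feasible set is nonempty and closed. We do not need uniqueness. The iterates stay in $C$ by convexity, so $v=0$ is feasible in (2) and $\theta_k\leqslant0$. If Step 3 is reached, then $\theta_k<0$ and hence $JF(x^k)v^k<0$. Now, for any $x$ and $v$,

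$$JF(x)v<0\quad\Longrightarrow\quad F(x+tv)<F(x)+\sigma tJF(x)v\ \text{ for all small } t>0, \tag{4}$$

since the difference of the two sides, divided by $t$, tends to $(1-\sigma)JF(x)v<0$. As $F(x^k)\leqslant A^k$, the step length $\alpha_k$ exists.

## 3 Convergence Analysis

As in [3], we consider the case in which Algorithm 1 generates an infinite sequence $\{x^k\}$.

**Lemma 1** *Let $x^*$ be an accumulation point of $\{x^k\}$. There are an infinite set $K\subset\mathbb{N}$ and a vector $v^*\in\mathbb{R}^n$ such that*

$$\lim_{k\in K}x^k=\lim_{k\in K}x^{k+1}=x^*,\qquad\lim_{k\in K}v^k=v^*.$$

**Proof** One objective suffices, so write $f=F_1$ and $a_k=A_1^k$. From $\theta_k\leqslant0$ we get

$$\nabla f(x^k)^\top v^k\leqslant\varphi_{x^k}(v^k)\leqslant-\frac{\|v^k\|^2}{2\beta_{\max}}.$$

Put $c=\sigma/(2\beta_{\max})$. Since $0<\alpha_k\leqslant1$, this inequality and (3) give

$$\|x^{k+1}-x^k\|\leqslant\|v^k\|\leqslant2\beta_{\max}\|\nabla f(x^k)\|_*, \tag{5}$$

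$$f(x^{k+1})\leqslant a_k-c\|x^{k+1}-x^k\|^2. \tag{6}$$

By (6), $a_{k+1}\leqslant\max\{a_k,f(x^{k+1})\}=a_k$. Since $a_k\geqslant f(x^k)$, the whole sequence $\{a_k\}$ converges to a number $a\geqslant f(x^*)$.

Choose $K$ with $\lim_{k\in K}x^k=x^*$. By (5) and the continuity of $\nabla f$, whenever $\{x^{k+j}\}_{k\in K}$ is bounded, so are $\{v^{k+j}\}_{k\in K}$ and $\{x^{k+j+1}\}_{k\in K}$. These sequences are therefore bounded for each fixed $j\geqslant0$. After replacing $K$ by an infinite subset, the limits

$$v^*=\lim_{k\in K}v^k,\qquad y^j=\lim_{k\in K}x^{k+j}\quad(j=0,\cdots,M+1)$$

all exist. Taking limits in (6) at the index $k+j-1$, and in the identity $a_{k+M+1}=\max_{1\leqslant j\leqslant M+1}f(x^{k+j})$, we obtain

$$f(y^j)\leqslant a-c\|y^j-y^{j-1}\|^2\quad(j=1,\cdots,M+1),\qquad\max_{1\leqslant j\leqslant M+1}f(y^j)=a. \tag{7}$$

Let $j\geqslant1$ be the first index with $f(y^j)=a$. By (7), $y^{j-1}=y^j$. Thus $f(y^{j-1})=a$ as well, which forces $j=1$. Hence $y^1=y^0=x^*$. $\square$

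We can now prove Theorem 1 of [3].

**Theorem 1** *Let $F$ be continuously differentiable, let $C$ be closed and convex, and let $\{x^k\}$ be an infinite sequence produced by Algorithm 1. Then each accumulation point $x^*$ of $\{x^k\}$ belongs to $C$ and is stationary for* (1).

**Proof** Since $C$ is closed, $x^*\in C$. Take $K$ and $v^*$ from Lemma 1, and suppose that $\varphi_{x^*}(z-x^*)<0$ for some $z\in C$. Replacing $z$ by $x^*+s(z-x^*)\in C$ with $s>0$ small, we may assume that

$$\varphi_{x^*}(z-x^*)+\frac{\|z-x^*\|^2}{2\beta_{\min}}<0,$$

because the first term scales as $s$ and the second as $s^2$. The vector $z-x^k$ is feasible in (2), so

$$\varphi_{x^k}(v^k)\leqslant\frac{\theta_k}{\beta_k}\leqslant\varphi_{x^k}(z-x^k)+\frac{\|z-x^k\|^2}{2\beta_{\min}}.$$

The limit along $K$ gives $\varphi_{x^*}(v^*)<0$. In particular $v^*\neq0$, and (4) provides a fixed $t=2^{-q}$, $q\in\mathbb{N}$, with

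$$F(x^*+tv^*)<F(x^*)+\sigma tJF(x^*)v^*.$$

By continuity, this strict inequality also holds with $(x^k,v^k)$ in place of $(x^*,v^*)$ for all large $k\in K$. Since $F(x^k)\leqslant A^k$, the value $\alpha=t$ then satisfies (3), and so $\alpha_k\geqslant t$. Therefore

$$0=\lim_{k\in K}\|x^{k+1}-x^k\|\geqslant t\|v^*\|>0,$$

a contradiction. $\square$

The consequence for convex problems stated in [3] also follows directly.

**Corollary 1** *In the setting of Theorem 1, suppose that every $F_i$ is convex. Then each accumulation point $x^*$ of $\{x^k\}$ is weakly Pareto optimal for* (1).

**Proof** If $z\in C$ and $F(z)<F(x^*)$, convexity gives $JF(x^*)(z-x^*)\leqslant F(z)-F(x^*)<0$. This contradicts Theorem 1. $\square$

## 4 Comparison with Previous Proofs

The proof in [3] rests on four propositions and three lemmas. These include estimates derived from the multipliers of (2), as well as continuity properties of its optimal value that are quoted from other papers. They also include two global assertions:

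- the sequence $\{v^k\}$ is bounded [3, Lemma 3];
- $\alpha_k|\theta_k|\to0$ [3, Proposition 4], for which the reader is referred to the proof of [5, Lemma 8].

The theorem is then obtained by distinguishing two cases. None of these auxiliary results is cited in our proof, and there are no cases.

Avoiding the two global assertions matters, because they can fail under the hypotheses of Theorem 1. Take $n=r=1$, $C=\mathbb{R}$ with the usual norm, $F(x)=-x^2/2$, $x^0=1$ and $\beta_k=1$. Then $v^k=x^k$, and the unit step is accepted since $-2x^2\leqslant-x^2/2-\sigma x^2$. Hence $v^k=2^k$ and $\alpha_k|\theta_k|=4^k/2$. The iterates have no accumulation point, so the example does not contradict the theorem. It shows that the two assertions, as stated, need further hypotheses.

The main saving with respect to the scalar literature is in Lemma 1. The argument of [4] introduces indices $\ell(k)$ with $f(x^{\ell(k)})=a_k$ and proves, by a joint induction on $j$, that

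$$\|x^{\ell(k)-j+1}-x^{\ell(k)-j}\|\to0\qquad\text{and}\qquad f(x^{\ell(k)-j})\to a.$$

It then recovers an arbitrary index from these shifted ones. The same induction is used in the recent proofs of [8, Proposition 4.1] and [9, Lemma 3.7]. In our proof it is replaced by the choice of one index in the finite system (7). Those two papers allow discontinuous objectives, and [7] allows nonconvex feasible sets; Theorem 1 covers neither extension.

Several ingredients of our proof are known. The conclusion of Lemma 1 is the counterpart of [7, Sect. 5.2] and [8, Proposition 4.1(c)], and we claim no novelty for using the boundedness of the iterates that follow a convergent subsequence. The reasoning after (7) is close to [9, Lemma 3.8], which treats the special case in which the reference value reaches its limit after finitely many iterations. Passing to the points $y^j$, in the spirit of LaSalle's invariance principle [10], reduces the general case to that situation. Finally, the use of a fixed trial step in Theorem 1 is the contrapositive form of the Armijo argument in [2, 3].

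## 5 Conclusions

We have proved the convergence theorem of [3] under its original hypotheses: continuously differentiable objectives, a closed convex feasible set and parameters $\beta_k\in[\beta_{\min},\beta_{\max}]$. The nonmonotone line search is handled by a single limit argument applied to a single objective. The direction subproblem enters only through a comparison of $v^k$ with the two feasible vectors $0$ and $z-x^k$.

## References

[1] Graña Drummond, L.M., Iusem, A.N.: A projected gradient method for vector optimization problems. Comput. Optim. Appl. **28**, 5–29 (2004)

[2] Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)

[3] Carrizo, G.A., Fazzio, N.S., Schuverdt, M.L.: A nonmonotone projected gradient method for multiobjective problems on convex sets. J. Oper. Res. Soc. China **12**, 410–427 (2024)

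[4] Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)

[5] Mita, K., Fukuda, E.H., Yamashita, N.: Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Glob. Optim. **75**, 63–90 (2019)

[6] Kanzow, C., Mehlitz, P.: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. **195**, 624–646 (2022)

[7] Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530 (2024)

[8] Jia, X., Wang, K.: Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. arXiv:2612.50481 (2027)

[9] Liu, P., Mordukhovich, B., Shen, H.: Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320 (2026)

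[10] LaSalle, J.P.: The Stability of Dynamical Systems. SIAM, Philadelphia (1976)
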